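# When Do Control Variates Reduce Channel Noise? A Phase Transition in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning, $N$ users transmit uncoded updates simultaneously over a noisy multiple access channel. With heterogeneous data, the updates do not vanish at the optimum, so the power constraint limits their amplification. The COBAAF algorithm of Gafni, Cohen and Eldar uses control variates to remove heterogeneity from the user drift, but its bound keeps a channel term of order $1/R$ after $R$ rounds. We ask how far any choice of control variates, linear precoders and Bayesian aggregator can reduce this term, and find a phase transition at $R=N$. Let $\tau\approx R/N$, and let $N$ and the total signal-to-noise ratio $\Lambda$ be large. For $\tau<1$ we determine the minimax error over smooth strongly convex objectives, including its constant. The best reduction is a factor $1-\tau$ in one dimension, and tends to $(1-\tau)^2$ in high dimension. For $\tau>1$ the factor drops to $\Lambda^{-\tau(1+o(1))}$. We also find the optimal linear convergence rate for many users at every fixed $\Lambda$. Schemes that treat all users alike, COBAAF among them, gain nothing asymptotically.

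## I. Introduction

Federated learning (FL) trains a common model on data that stay on the users' devices [2]. In wireless networks the uplink is its main bottleneck. OTA aggregation relieves it by letting all users transmit at once, so that the multiple access channel (MAC) adds their updates [3]. In return, the channel noise enters the model.

The COTAF algorithm [4] limits this noise by time-varying precoding. Gafni, Cohen and Eldar [1] add minimum mean-squared error (MMSE) aggregation under a Gaussian prior, which gives BAAF. They then add the control variates of SCAFFOLD [5], which gives COBAAF. The gradient dissimilarity term disappears from the COBAAF bound, but a channel term proportional to $M^2/(PR)$ remains, where $P$ is the power and $M$ bounds the local gradients. Since $M$ is at least the size of the local gradients at the optimum, heterogeneity survives in this term.

A control variate could in principle remove it there too. A user who subtracts a good prediction of its gradient can amplify the remainder, provided that the server can add the predictions back. *How much channel noise can be removed in this way?*

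Earlier lower bounds do not answer this. The analog bounds of [6], [7] concern memoryless encoders and noisy gradients of one common objective, and the error floor in [8] concerns one algorithm. On error-free digital links, subtracting predictions does give linear convergence [9], [10], but there the server receives each user's message separately. Feedback coding theory determines how fast all individual messages can cross a Gaussian MAC in the long run [11]–[14]. It does not say whether a server that wants only a sum must learn the summands, or what happens when $R$ is comparable to $N$. Lattice codes can compute a sum without revealing the summands [16], but they lie outside the uncoded architecture studied here.

Our first contribution is a lower bound for all linear schemes, with arbitrary memory, local steps, adaptive matrix precoders and server processing. It shows that the sum can be estimated better only to the extent that the individual gradients have been learned.

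Our second contribution is an algorithm, Refined-Control Air Aggregation (RECAA), that matches this bound. Let $\Psi$ be the minimax error divided by $dG^2\sigma_w^2/(2\mu N^2PR)$, where $G$ measures heterogeneity. For many users, the results are as follows.

| Regime | Normalized error $\Psi$ |
|---|---|
| Users treated alike, $\Lambda\to\infty$, any $R$ | at least $1-o(1)$ |
| $\tau\le1$, $\Lambda\to\infty$, $R\gg\log N$ | $\psi_d(\tau)+o(1)$, with $\psi_d$ given in (4) |
| $\tau\ge1+7/\log\Lambda$, $\Lambda\to\infty$ | $\Lambda^{-\tau(1+o(1))}$ |
| $\Lambda$ fixed, $\tau\to\infty$ | $e^{-\tau\ell(1+o(1))}$, where $2\cosh\ell-2=\Lambda\ell$ |

To our knowledge, neither the threshold nor these minimax values were known.

Section II sets up the model, Section III states the lower bound, and Section IV presents RECAA and the matching results. Section V concludes, and the appendices contain all proofs.

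We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $|X|=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. Logarithms are natural.

## II. System Model and Problem Formulation

### A. Federated Learning Architecture

User $i\in\{1,\dots,N\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $\theta^*$ of $F=\frac1N\sum_if_i$. The losses may be random, with any joint law that satisfies the following assumptions.

*AS1:* Almost surely, every $f_i$ is $\beta$-smooth and $\mu$-strongly convex. We set $\kappa=\beta/\mu$.

*AS2:* $|\nabla f_i(\theta^*)|\le G$ for every $i$, and $|\nabla F(0)|\le G$.

The second bound in AS2 only normalizes the starting point. Gradients are computed exactly, so the channel is the only source of noise.

### B. Communication Channel Model

We use the unit-gain channel of [1]. In round $r=1,\dots,R$ the server receives

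$$y^r=\sum_{i=1}^Nx_i^r+w^r,\qquad w^r\sim\mathcal N(0,\sigma_w^2I_d),\qquad \mathbb E\|x_i^r\|^2\le P.\tag{1}$$

The downlink is error-free, and all parties share a random seed. The seed, the losses and the noise vectors are independent, and the expectation in (1) is over all of them. A quantity is *public* at a given time if it is a function of the seed and the outputs received so far. Define

$$s=\frac{P}{d\sigma_w^2},\qquad \Lambda=Ns,\qquad \tau=\frac{R-1}{N}.$$

Thus $s$ is the signal-to-noise ratio (SNR) of one user and $\Lambda$ is the total SNR.

### C. Linear Aggregation Schemes

Before each round, a user may evaluate any finite number of local gradients. A scheme is *linear* if each evaluation point and each channel input of user $i$ has the form

$$b+\sum_kB_k\nabla f_i(\vartheta_k).\tag{2}$$

Here the $\vartheta_k$ are that user's earlier evaluation points, and $b\in\mathbb R^d$ and $B_k\in\mathbb R^{d\times d}$ are public. The output $\hat\theta$ is any public vector. The scheme is *symmetric* if the matrices $B_k$ are the same for all users. The offsets $b$ may still differ.

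This covers local steps, momentum, control variates, linear sketches and user scheduling. COTAF, BAAF and COBAAF are symmetric linear schemes when their precoders and prior moments are fixed in advance. One COBAAF iteration takes two rounds.

Among linear schemes that obey the power constraint under every law satisfying AS1–AS2, define

$$\mathcal E=\inf_{\text{schemes}}\ \sup_{\text{laws}}\ \mathbb E\big[F(\hat\theta)-F(\theta^*)\big],\qquad \mathcal E_0=\frac{dG^2\sigma_w^2}{2\mu N^2PR},\qquad \Psi=\frac{\mathcal E}{\mathcal E_0}.\tag{3}$$

Define $\Psi_{\rm sym}$ in the same way for symmetric schemes. The benchmark $\mathcal E_0$ has the form of the channel term in [1, Theorem 1].

## III. A Lower Bound for Controlled Bayesian Air Aggregation

The hard instance uses an independent Gaussian prior like that of [1]:

$$f_i(\theta)=\frac\mu2\|\theta\|^2-\frac{G}{\sqrt d}\langle a_i,\theta\rangle,\qquad a_i\sim\mathcal N(0,I_d)\ \text{independent}.$$

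Learning then amounts to estimating $\sum_ia_i$. Let

$$S=\sum_{i=1}^N\operatorname{Cov}\big(a_i\mid\text{seed},y^1,\dots,y^{R-1}\big).$$

This matrix measures what the server does not know about the individual users before the last round.

**Proposition 1.** *For every linear scheme and every estimate $\hat a$ that is public after round $R$,*

$$\mathbb E\Big\|\hat a-\sum_ia_i\Big\|^2\ \ge\ \frac{(\mathbb E\operatorname{tr}S^{1/2})^2}{d(1+\Lambda R)}.$$

For $R=1$, the MMSE aggregator of BAAF attains equality. For larger $R$, two obstacles keep $S$ from being small. The server has made only $(R-1)d$ linear measurements of $Nd$ unknowns, and each measurement carries limited information. To quantify the first obstacle, put $t=d\max\{1-\tau,0\}$ and

$$\psi_d(\tau)=\left(\frac{\lfloor t\rfloor+\sqrt{t-\lfloor t\rfloor}}{d}\right)^2.\tag{4}$$

For $\tau\le1$ we have $\psi_1(\tau)=1-\tau$ and

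$$1-\tau\le\sqrt{\psi_d(\tau)}\le1-\tau+\frac1{4d}.\tag{5}$$

For the second, let $\ell(\Lambda)$ be the positive solution of

$$h(\ell)=\Lambda,\qquad h(\ell)=\frac{2\cosh\ell-2}{\ell}.\tag{6}$$

The power series of $h$ shows that it is increasing and convex on $[0,\infty)$, with $h(0)=0$. As $\Lambda\to\infty$, we have $\ell(\Lambda)=\log\Lambda+\log\log\Lambda+o(1)$.

**Theorem 1.** *For all $N,R,d$ and $s$,*

$$\Psi\ge\frac{\Lambda R}{1+\Lambda R}\max\big\{\psi_d(\tau),\,e^{-\tau\ell(\Lambda)}\big\},\qquad \Psi_{\rm sym}\ge\frac{\Lambda R}{1+\Lambda R}\Big(1-\frac1N\Big).$$

Appendix B proves both statements. They hold even if the scheme knows the Gaussian prior and may redistribute the total energy $NRP$ among users and rounds.

By the second bound, no tuning of COBAAF's local steps, precoders or aggregator removes $G^2$ from its error or improves on the rate $1/R$. The first bound limits what asymmetry can gain. For example, take $N=200$, $d=10$ and $s=1$. After 21 rounds, no symmetric scheme beats $\mathcal E_0$ by 0.03 dB, and no linear scheme beats it by 1 dB. After 101 rounds, no linear scheme beats it by 6.1 dB.

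## IV. The Refined-Control Air Aggregation (RECAA) Algorithm

### A. Algorithm Design

Proposition 1 suggests spending rounds on learning a public control variate for each user. RECAA does this with three components. Set

$$\nu=\frac1{N\sqrt s},\qquad \zeta=3\kappa^2\nu,\qquad T=\big\lceil4\kappa\log(1/\nu)\big\rceil,$$

and assume $\zeta\le1$.

*Descent.* User $i$ holds a control variate $c_i$, and $\hat c$ is a public estimate of $\bar c=\frac1N\sum_ic_i$. For $T$ rounds, the users transmit $\sqrt{\alpha_t}(\nabla f_i(\theta_t)-c_i)$. On receiving $y$, the server updates

$$\theta_{t+1}=\theta_t-\frac1\beta\Big(\hat c+\frac{y}{N\sqrt{\alpha_t}}\Big).\tag{7}$$

This is the corrected gradient step of [5], [9], [17]. Lemma 1 specifies the precoders $\alpha_t$.

The other two components are linear schemes that act on inputs $u_1,\dots,u_N$, held by the users, with $|u_i|\le1$ and an arbitrary joint law.

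*Refiner.* A refiner with error $\rho\le1$ produces public vectors $\hat u_i$ with $|\hat u_i-u_i|\le\rho$ for every $i$.

*Adder.* An adder with error $\eta$ produces a public vector $\hat u$ with $|\hat u-\sum_iu_i|\le\eta$.

**Algorithm 1: RECAA**

1. Set $\theta=0$, $c_1=\dots=c_N=0$ and $\delta=G$.
2. In each epoch (there may be none):
   - (a) Update $\theta$ by a descent with controls $c_i$ and $\hat c=\bar c$.
   - (b) User $i$ forms $u_i=(\nabla f_i(\theta)-c_i)/((1+\zeta)\delta)$.
   - (c) Run a refiner. Set $c_i\leftarrow c_i+(1+\zeta)\delta\hat u_i$, and then $\delta\leftarrow(\rho+2\zeta)\delta$.
3. Perform (a) and (b) once more, run an adder, and set $\hat c=\bar c+(1+\zeta)\delta\hat u/N$.
4. Run a descent from $\theta$ with this $\hat c$ and the private controls $\nabla f_i(\theta)$. Output its last iterate.

**Proposition 2.** *If Algorithm 1 uses at most $R$ rounds, and $\delta$ is its value after the last epoch, then*

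$$\sqrt\Psi\le\frac\delta G\left[(1+\zeta)^2\eta\sqrt{sR}+9\kappa^4\sqrt{\frac{R}{N\Lambda}}\right].\tag{8}$$

Appendix C proves this. The best refiner and adder depend on the regime, and Appendix A constructs them.

Below the threshold we use no epochs. The adder learns about a fraction $\tau$ of the coordinates of every user at negligible power, and spends nearly all its power on summing the other coordinates. In high dimension, fewer noisy coordinates give one factor $1-\tau$, and more power per coordinate gives the other.

Above the threshold, repeated orthogonal passes over the users would gain only about $\Lambda^{\lfloor\tau\rfloor}$. An unfinished pass leaves some entries unimproved, and these dominate the error. We therefore use a *layered* refiner, which shares an unfinished pass equally among all users.

For example, two users first produce $z^2u_1+zu_2+w$, which reveals $u_1$ to accuracy about $1/z$. User 1 then sends its residual and is learned to accuracy $z^{-3}$. Cancelling it from the first output reveals $u_2$ to accuracy about $1/z$, and user 2 does the same. Three transmissions of amplitude about $z^2$ thus give both users accuracy $z^{-3}$.

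### B. Theoretical Analysis

In Theorems 2–4, $N\to\infty$ with $\kappa$ fixed and $s$ bounded above. The parameters $d$, $R$ and $s$ may otherwise vary with $N$. Appendix D contains the proofs.

**Theorem 2 (below the threshold).** *Suppose that $\Lambda\to\infty$ and $R/\log N\to\infty$. If $\tau\le1$, then*

$$\mathcal E=\big(\psi_d(\tau)+o(1)\big)\,\frac{dG^2\sigma_w^2}{2\mu N^2PR}.$$

*Moreover, $\Psi_{\rm sym}\to1$ whenever $\tau$ stays bounded.*

Compared with the channel terms in [1], this replaces the uniform gradient bound by $G$, has no logarithmic factor, and gives the optimal constant. When there are many more users than rounds, no linear scheme improves on $\mathcal E_0$ to first order.

**Theorem 3 (above the threshold).** *Suppose that $\Lambda\to\infty$. Uniformly over $\tau\ge1+7/\log\Lambda$,*

$$\log\frac1\Psi=\tau\big(\log\Lambda+O(\log\log\Lambda)\big).$$

The exponent $\log(1/\Psi)/\log\Lambda$ therefore tends to $0$ for fixed $\tau<1$ and to $\tau$ for fixed $\tau>1$. At a fixed per-user SNR, $\mu\mathcal E/G^2$ has order $N^{-3}$ below the threshold and equals $N^{-3-\tau+o(1)}$ above it. Since $\tau$ may be arbitrarily large, RECAA converges linearly to the exact optimum at fixed power, despite heterogeneity.

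**Theorem 4 (optimal linear rate).** *Fix $\Lambda>0$ and let $\tau\to\infty$. Then*

$$\log\frac1\Psi=(1+o(1))\,\tau\,\ell(\Lambda).$$

Equation (6) is the large-$N$ form of the equation for the feedback sum capacity in [12]–[14], with $\ell$ equal to twice that capacity. In the long run, then, linear OTA learning is exactly as fast as communicating every user's gradient individually.

The threshold is also present with few users, in pure aggregation.

**Corollary 1.** *Fix $N,R,d$. Let $D(s)$ be the least mean-squared error with which a linear scheme can estimate the sum of $N$ independent standard Gaussian vectors. Then*

$$\lim_{s\to\infty}\frac{\log(1/D(s))}{\log s}=\begin{cases}1,&R\le N,\\[2pt] 1+\dfrac{R-1}{N},&R\ge N+1.\end{cases}$$

Rounds $2,\dots,N$ add nothing to the exponent, and round $N+1$ doubles it. Linearity is essential here, since lattice codes reach exponent $R$ in the limit of long blocks [16].

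### C. Extension to Correlated Users

The analysis in [1] takes the users to be uncorrelated. Suppose instead that $(a_1,\dots,a_N)\sim\mathcal N(0,K\otimes I_d)$, where $K$ is known and has eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. Set $\sigma_w=1$, and replace the power constraint by a bound $\mathcal W$ on the expected energy summed over users and rounds. Let $D_K(\mathcal W)$ be the least mean-squared error of a linear scheme for $\sum_ia_i$.

**Theorem 5.** *For fixed $K$, $d$ and $R\le N$,*

$$\lim_{\mathcal W\to\infty}\mathcal W\,D_K(\mathcal W)=\min_{m_1,\dots,m_d}\Bigg(\sum_{j=1}^d\sqrt{\sum_{k>m_j}\lambda_k}\Bigg)^2,$$

*where the integers $0\le m_j\le N$ have sum $(R-1)d$.*

Appendix E gives the proof. The optimal control variates come from the leading principal components across users, and only the tail of the spectrum remains in the channel term. For $K=I_N$ the limit is $Nd^2\psi_d(\tau)$.

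## V. Conclusions

In linear OTA learning, control variates reduce channel noise only insofar as the server learns the users individually. For independent users this gives an explicit constant-factor gain before $N$ rounds, and a gain polynomial in the total SNR afterwards. Symmetric schemes obtain neither gain.

The results assume exact gradients, unit channel gains, and power averaged over the shared seed as well as the data. They do not cover nonlinear user operations such as quantization or clipping. The $\log\log\Lambda$ term in Theorem 3 remains undetermined.

## Appendix A: Technical Lemmas

Every component uses fresh noise and a fresh part of the seed, both independent of its inputs.

**Lemma 1 (descent).** *Suppose that $|c_i-\nabla f_i(\theta^*)|\le\delta$ for all $i$, $|\hat c-\bar c|\le\epsilon$, and $|\nabla F(\theta_0)|\le M_0$. There are deterministic precoders obeying (1) for which (7) gives*

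$$|\nabla F(\theta_T)|\le\epsilon+\nu\big[\kappa(M_0+\epsilon)+2\sqrt\kappa\,(\delta+\kappa\epsilon)\big].$$

*Proof.* Define the random point $\tilde\theta$ by $\nabla F(\tilde\theta)=\bar c-\hat c$. Strong convexity and smoothness give

$$|c_i-\nabla f_i(\tilde\theta)|\le\delta':=\delta+\kappa\epsilon,\qquad \beta|\theta_0-\tilde\theta|\le b_0:=\kappa(M_0+\epsilon).$$

Suppose that $\beta|\theta_t-\tilde\theta|\le b_t$. Then $\alpha_t=P/(\delta'+b_t)^2$ obeys (1). The bracket in (7) equals $\nabla F(\theta_t)-\nabla F(\tilde\theta)$ plus independent centered noise of norm $\nu(\delta'+b_t)$.

The map $\theta\mapsto\theta-\nabla F(\theta)/\beta$ is $(1-1/\kappa)$-Lipschitz, and $\zeta\le1$ implies $\nu^2\le1/(4\kappa)$. Hence

$$\beta^2|\theta_{t+1}-\tilde\theta|^2\le\Big(1-\frac1\kappa\Big)b_t^2+2\nu^2(\delta'^2+b_t^2)\le\Big(1-\frac1{2\kappa}\Big)b_t^2+2\nu^2\delta'^2=:b_{t+1}^2.$$

Unrolling gives $b_T\le e^{-T/(4\kappa)}b_0+2\sqrt\kappa\,\nu\delta'\le\nu(b_0+2\sqrt\kappa\,\delta')$. Finally, $|\nabla F(\theta_T)|\le\epsilon+b_T$. ∎

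We next record two ways of using the channel.

*Blocks.* Any $n$ consecutive rounds can serve as one channel use of dimension $nd$, with expected energy $nP$ per user. All users multiply their signals by one public Haar-distributed orthogonal matrix, which the server inverts. Each round then carries $1/n$ of each user's expected energy, and the noise law is unchanged.

*Slots.* Split the users into $n=\lceil N/g\rceil$ groups of size $g$. A *slot* is a block of $n$ rounds in which each group has $d$ dimensions of its own. After scaling, each group sees a separate MAC with $|w|=1$, in which inputs with $|x|^2\le\Lambda/g$ are allowed because $\Lambda/g\le ns$. An incomplete group is filled with fictitious users holding $u=0$, whose signals the server simulates.

**Lemma 2 (adders).** *There is a symmetric adder with $n$ rounds and error $(ns)^{-1/2}$. For $1\le n_1\le N+1$ and $n_2\ge1$, there is an adder with $n_1+n_2$ rounds and error*

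$$\eta=\frac1{\sqrt{n_1s}}\left(\sqrt{\psi_d\Big(\frac{n_1-1}N\Big)}+\frac1{\sqrt{n_2s}}\right).$$

*Proof.* For the first claim, every user sends $\sqrt P\,u_i$ in each round, and the server averages. We call this the *repetition adder*.

For the second, scale so that $\sigma_w=1$ and $P=ds$, and abbreviate $\psi=\psi_d((n_1-1)/N)$. Obtain $v_i$ from $\sqrt d\,u_i$ by a common uniformly random permutation of the coordinates. Then $\mathbb Ev_{ij}^2\le1$ for all $i,j$.

Let $t=d(1-(n_1-1)/N)$. Let $p_1,\dots,p_d$ consist of $\lfloor t\rfloor$ ones, then $t-\lfloor t\rfloor$ if this is nonzero, and then zeros. Each $Np_j$ is an integer, and $\sum_j\sqrt{p_j}=d\sqrt\psi$. For each $j$, draw a uniformly random set $\mathcal M_j$ of $Np_j$ users, independently of the permutation. Fix a power split $\chi\in(0,1]$, with $\chi<1$ unless $\psi=0$.

Use the first $n_1$ rounds as a block with $n_1d$ dimensions.

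- Each of the $(n_1-1)d$ pairs $(i,j)$ with $i\notin\mathcal M_j$ gets its own dimension, on which $v_{ij}$ is sent with squared gain $\chi n_1s$.
- For each $j$ with $p_j>0$, the users in $\mathcal M_j$ share one dimension, on which they send $v_{ij}$ with squared gain $\gamma_j=(1-\chi)n_1s/\sqrt{p_j\psi}$.

Each user's expected energy is at most $d\chi n_1s+\sum_jp_j\gamma_j\le n_1ds$. The server divides each output by its gain. The partial sums over the sets $\mathcal M_j$ then have total error variance $\sum_j1/\gamma_j=d\psi/((1-\chi)n_1s)$. Each separately sent entry has error variance $1/(\chi n_1s)$, and its owner knows this error.

In each of the last $n_2$ rounds, every user sends the vector of its own errors, with zeros in its shared coordinates, using squared gain $\chi n_1s^2$. This obeys (1). The server averages these rounds and cancels the sum of the separate errors, leaving new noise of variance $1/(\chi n_1n_2s^2)$ per coordinate. Undoing the scaling gives

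$$\eta^2=\frac1{n_1s}\Big(\frac{\psi}{1-\chi}+\frac1{\chi n_2s}\Big),$$

where the first term is absent if $\psi=0$. Take $\chi=1/(1+\sqrt{\psi n_2s})$. ∎

The next construction combines residual feedback [11] with signal levels in the spirit of [18]. The levels are assigned by the wrap-around scheduling rule of [19].

**Lemma 3 (layered refiner).** *Let $g\ge1$ and $0\le m\le g$ be integers, and suppose that $z:=(\Lambda/(36g))^{1/(2g)}\ge2$. There is a refiner with $(g+m)\lceil N/g\rceil$ rounds and*

$$\rho^2=z^{-2(g+m)}=(36g/\Lambda)^{(g+m)/g}.$$

*Proof.* Consider one group. Inputs of norm $6z^g$ are allowed. We use $m$ shared slots followed by $g$ individual slots. If $m=0$, each user sends $z^gu_k$ in its own slot and we are done. Assume $m\ge1$.

*Assigning levels.* Associate shared slot $j\in\{1,\dots,m\}$ with the interval $((j-1)g,jg]$, and user $k\in\{1,\dots,g\}$ with $((k-1)m,km]$. A *piece* is a nonempty intersection of a slot interval and a user interval. Since $m\le g$, every user has one or two pieces.

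On its piece $(p,p']$ in slot $j$, a user sends $z^{jg-p}v$, for a payload $v$ with $|v|\le1$ specified below. This input has norm at most $z^g$. The pieces to its right in that slot, together with the noise, have norm at most

$$\sum_{l=p'}^{jg}z^{jg-l}\le2z^{jg-p'}.\tag{9}$$

*Shared slots.* These are transmitted in the order $m,m-1,\dots,1$. A user with one piece uses the payload $u_k$.

Suppose that user $k$ has two pieces, $((k-1)m,jg]$ and $(jg,km]$, and put $b=km-jg$. On the right piece, which is leftmost in slot $j+1$, it uses the payload $u_k$. By (9), dividing the output of that slot by $z^g$ gives a public $\check u_k$ with $|u_k-\check u_k|\le2z^{-b}$. On its left piece, which is transmitted next, the user takes the payload

$$v=\tfrac12z^b(u_k-\check u_k).$$

By induction along the transmission order, all payloads have norm at most one. Only the rightmost piece of a slot can carry such a residual payload.

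*Individual slots.* For $k=1,\dots,g$ in turn, we construct $\hat u_k$ with $|\hat u_k-u_k|=z^{-(g+m)}$. Let $(p,p']$ be the leftmost piece of user $k$, lying in slot $j$. Every piece to its left in that slot carries $u_l$ for some $l<k$. The server cancels these pieces using the $\hat u_l$, leaving a remainder of norm at most $2z^gz^{-(g+m)}\le1$.

Together with (9), the total disturbance is at most $3z^{jg-p'}$. The server therefore knows the payload to within $3z^{-(p'-p)}$. If user $k$ has one piece, then $p'-p=m$. If it has two, then $p'-p=m-b$ and $u_k=\check u_k+2z^{-b}v$. In both cases there is a public $\tilde u_k$ with

$$|u_k-\tilde u_k|\le6z^{-m}.$$

User $k$ now sends $z^{g+m}(u_k-\tilde u_k)$ alone, an input of norm at most $6z^g$. From the output $y$, the server forms $\hat u_k=\tilde u_k+z^{-(g+m)}y$. Its error is $z^{-(g+m)}w$, which completes the induction. ∎

The last lemma adapts Kramer's feedback code [12] to inputs with an arbitrary joint law.

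**Lemma 4 (cyclic refiner).** *Let $0<\ell'<\ell(\Lambda)$. There is an integer $g$, depending only on $\ell'$ and $\Lambda$, such that for every integer $k\ge1$ some refiner has at most $k(N+g)$ rounds and $\rho^2=e^{-\ell'(k-1)}$.*

*Proof.* Since $h(\ell')<\Lambda$, a sufficiently large power of two $g$ satisfies

$$\frac{(e^{\ell'}-1)(1-e^{-\ell'})}{g(1-e^{-\ell'/g})}\le\Lambda.\tag{10}$$

Let $\phi_0,\dots,\phi_{g-1}$ be an orthonormal basis of $\mathbb R^g$ with entries $\pm g^{-1/2}$, extended periodically. Put $v_t=e^{\ell'(1-t/g)}$.

Consider one group. Multiply its inputs by independent public random signs, to be undone at the end, and start from $\hat u_i=0$. Write $e_i=u_i-\hat u_i$. We maintain, before slot $t=0,1,\dots$, the bound

$$\big(\mathbb E\langle e_i,e_l\rangle\big)_{i,l}\preceq\sum_{j=t}^{t+g-1}v_j\phi_j\phi_j^{\mathsf T}.\tag{11}$$

It holds at $t=0$, because the signs make the left side diagonal with entries at most one, and $v_0,\dots,v_{g-1}\ge1$.

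In slot $t$, user $i$ sends $\gamma\phi_{t,i}e_i$, where $\gamma^2=(e^{\ell'}-1)/v_t$. Every diagonal entry on the right of (11) equals $v_t(1-e^{-\ell'})/(g(1-e^{-\ell'/g}))$. By (10), the input has squared norm at most $\Lambda/g$.

The server adds $\phi_{t,i}\gamma v_te^{-\ell'}y$ to $\hat u_i$. This applies $I-(1-e^{-\ell'})\phi_t\phi_t^{\mathsf T}$ to the errors and adds independent noise along $\phi_t$. In (11), only the coefficient of $\phi_t\phi_t^{\mathsf T}$ changes. It becomes

$$e^{-2\ell'}v_t+e^{-2\ell'}\gamma^2v_t^2=e^{-\ell'}v_t=v_{t+g}.$$

Thus (11) persists. After $kg$ slots, $|e_i|^2\le v_{kg}=e^{-\ell'(k-1)}$. ∎

## Appendix B: Proof of Proposition 1 and Theorem 1

Scale so that $\sigma_w=1$ and $P=ds$. The Gaussian instance satisfies AS1 and AS2. By induction on (2), its inputs have the form $x_i^r=A_i^ra_i+b_i^r$, with $A_i^r$ and $b_i^r$ public before round $r$. Put $H_r=[A_1^r\ \cdots\ A_N^r]$.

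For fixed seed and outputs, all the $H_r$ and $b_i^r$ are fixed. Bayes' rule therefore shows that the posterior of $(a_1,\dots,a_N)$ after round $r$ is Gaussian, with precision and covariance

$$J_r=I_{Nd}+\sum_{t\le r}H_t^{\mathsf T}H_t,\qquad \Sigma^r=J_r^{-1}.$$

Let $\Sigma_i^r$ be the $i$th diagonal block of $\Sigma^r$. We omit the superscript when $r=R-1$, so that $S=\sum_i\Sigma_i$. Let $C$ be the posterior covariance of $\sum_ia_i$ after round $R$. Since a conditional variance is at most the conditional second moment,

$$W:=\sum_{r=1}^R\sum_{i=1}^N\big\|A_i^r(\Sigma_i^{r-1})^{1/2}\big\|_F^2\quad\text{satisfies}\quad\mathbb EW\le d\Lambda R.$$

*Proof of Proposition 1.* For $v\in\mathbb R^d$, the quadratic form of the sum's precision is

$$v^{\mathsf T}C^{-1}v=\min\Big\{\xi^{\mathsf T}J_R\,\xi:\ \sum_i\xi_i=v\Big\}.$$

Choose $\xi_i=\Sigma_iS^{-1}v$, and sum over the columns $v$ of $S^{1/2}$. This gives

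$$\operatorname{tr}(SC^{-1})\le\|\Delta Q\|_F^2+\sum_{r=1}^R\|H_r\Delta Q\|_F^2,$$

where $\Delta=\operatorname{diag}(\Sigma_1^{1/2},\dots,\Sigma_N^{1/2})$ and $Q$ is the $Nd\times d$ matrix with blocks $\Sigma_i^{1/2}S^{-1/2}$.

We have $Q^{\mathsf T}Q=I_d$ and $\Delta\preceq I$, so the first term is at most $d$. Also $\|H_r\Delta Q\|_F\le\|H_r\Delta\|_F$, and $\Sigma_i\preceq\Sigma_i^{r-1}$ for every $r\le R$. Hence

$$\operatorname{tr}(SC^{-1})\le d+W.\tag{12}$$

By Cauchy–Schwarz, $(\operatorname{tr}S^{1/2})^2\le\operatorname{tr}(C)\operatorname{tr}(SC^{-1})$. Taking square roots and expectations, and applying Cauchy–Schwarz again, gives

$$(\mathbb E\operatorname{tr}S^{1/2})^2\le d(1+\Lambda R)\,\mathbb E\operatorname{tr}C.$$

Every estimate has mean-squared error at least $\mathbb E\operatorname{tr}C$. ∎

*Proof of Theorem 1.* Here $\theta^*=\frac{G}{\mu N\sqrt d}\sum_ia_i$ and $F(\theta)-F(\theta^*)=\frac\mu2\|\theta-\theta^*\|^2$. By Proposition 1, the scheme's expected excess loss is at least

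$$\mathcal E_0\,\frac{\Lambda R}{1+\Lambda R}\,q,\qquad q:=\Big(\frac1d\,\mathbb E\operatorname{tr}(S/N)^{1/2}\Big)^2.$$

We bound $q$ in three ways. Put $n=(R-1)d$. If $n=0$ then $q=1$, so assume $n\ge1$.

*Symmetry.* If $A_i^r$ does not depend on $i$, then $J_{R-1}$ acts as the identity on $\{\xi:\sum_i\xi_i=0\}$. So $\Sigma$ dominates the orthogonal projection onto this subspace. Thus $\Sigma_i\succeq(1-1/N)I_d$ and $q\ge1-1/N$.

*Rank.* The matrix $I-\Sigma$ has rank at most $n$ and eigenvalues in $[0,1]$. The $d$ eigenvalues of $S/N$ therefore lie in $[0,1]$ and have sum $t'\ge d(1-\tau)$. The sum of their square roots is concave. For given $t'$ it is minimized at a vertex of the feasible polytope, where at most one eigenvalue is fractional. The minimum is $\lfloor t'\rfloor+\sqrt{t'-\lfloor t'\rfloor}$, which increases with $t'$. Hence $q\ge\psi_d(\tau)$.

*Information.* Let $L=-\log\det\Sigma$. Fischer's inequality states that $\det\Sigma\le\prod_i\det\Sigma_i$. Together with the arithmetic–geometric mean inequality and the concavity of $\log\det$, it gives

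$$\frac1d\operatorname{tr}(S/N)^{1/2}\ge\det(S/N)^{1/(2d)}\ge\prod_i(\det\Sigma_i)^{1/(2Nd)}\ge e^{-L/(2Nd)}.$$

By Jensen's inequality, it suffices to prove $\mathbb EL\le n\,\ell(\Lambda)$. We use a finite-horizon form of the dependence-balance argument [15], [13].

For $r\le R-1$, let $\Omega_r=I_d+H_r\Sigma^{r-1}H_r^{\mathsf T}$, so that $L=\sum_r\log\det\Omega_r$. Let $\Gamma_i^r$ be the $i$th block of $\Sigma^{r-1}H_r^{\mathsf T}$, and put

$$X_i^r=(\Sigma_i^{r-1})^{-1/2}\,\Gamma_i^r\,\Omega_r^{-1/2}.$$

The posterior update $\Sigma_i^r=\Sigma_i^{r-1}-\Gamma_i^r\Omega_r^{-1}(\Gamma_i^r)^{\mathsf T}$ yields

$$\log\frac{\det\Sigma_i^{r-1}}{\det\Sigma_i^r}=-\log\det\big(I-X_i^r(X_i^r)^{\mathsf T}\big)\ge\|X_i^r\|_F^2.$$

Summing and using Fischer's inequality gives $\sum_{r,i}\|X_i^r\|_F^2\le L$.

Let $W'$ be the part of $W$ from rounds $r\le R-1$, so that $\mathbb EW'\le n\Lambda$. Since $\sum_iA_i^r\Gamma_i^r=\Omega_r-I$, Cauchy–Schwarz gives

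$$\sum_r\operatorname{tr}\big(\Omega_r^{1/2}-\Omega_r^{-1/2}\big)=\sum_{r,i}\operatorname{tr}\big(A_i^r(\Sigma_i^{r-1})^{1/2}X_i^r\big)\le\sqrt{W'L}.$$

The left side is the sum of $2\sinh(\frac12\log\omega)$ over the $n$ eigenvalues $\omega\ge1$ of the matrices $\Omega_r$. By convexity it is at least $2n\sinh(L/(2n))$. Squaring gives $h(L/n)\le W'/n$, which also holds when $L=0$. Since $h(x)\ge x$, the mean $\mathbb EL$ is finite, and Jensen's inequality gives $h(\mathbb EL/n)\le\Lambda$. Therefore $\mathbb EL\le n\,\ell(\Lambda)$ and $q\ge e^{-\tau\ell(\Lambda)}$. ∎

## Appendix C: Proof of Proposition 2

We claim that before each execution of step (a),

$$|c_i-\nabla f_i(\theta^*)|\le\delta\ \text{ for all } i,\qquad |\nabla F(\theta)|\le\delta.$$

Initially this is AS2. After step (a), Lemma 1 with $\epsilon=0$ and $M_0=\delta$ gives $|\nabla F(\theta)|\le3\kappa\nu\delta=\zeta\delta/\kappa$. By AS1,

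$$|\nabla f_i(\theta)-\nabla f_i(\theta^*)|\le\kappa|\nabla F(\theta)|\le\zeta\delta.$$

Hence $|u_i|\le1$ in step (b). After step (c), the error of each control is at most $(1+\zeta)\delta\rho+\zeta\delta\le(\rho+2\zeta)\delta$, in terms of the old $\delta$. This proves the claim.

In step 4, Lemma 1 applies with control error $\zeta\delta$, with $M_0=\zeta\delta/\kappa$, and with $\epsilon=(1+\zeta)\delta\eta/N$. It gives

$$|\nabla F(\hat\theta)|\le(1+3\kappa^{3/2}\nu)\epsilon+3\sqrt\kappa\,\nu\zeta\delta\le\frac{(1+\zeta)^2\delta\eta}N+\zeta^2\delta.$$

Now use $F(\hat\theta)-F(\theta^*)\le\|\nabla F(\hat\theta)\|^2/(2\mu)$, together with $\mathcal E_0=G^2\nu^2/(2\mu R)$ and $\nu^2=1/(N\Lambda)$. This yields (8). All inputs have the form (2), and all power bounds used only AS1 and AS2. ∎

## Appendix D: Proof of Theorems 2–4 and Corollary 1

In all three theorems, $\zeta\to0$, $T=O(\log N)$ and $\Lambda R\to\infty$. Theorem 1 supplies the lower bounds on the error, so only the upper bounds remain.

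*Proof of Theorem 2.* Use no epochs, so that $\delta=G$. With the repetition adder on $R-2T$ rounds, the algorithm is symmetric. For bounded $\tau$, the bound in (8) then gives $\Psi_{\rm sym}\le1+o(1)$.

For the first assertion, we may pass to a subsequence on which $\tau$ converges. If $\tau\to0$, the preceding bound and (5) suffice. Otherwise $Rs\to\infty$. Use the second adder of Lemma 2 with

$$n_2=\big\lceil\sqrt{R/s}\,\big\rceil,\qquad n_1=R-2T-n_2.$$

Then $n_2s\to\infty$, $n_1/R\to1$ and $(n_1-1)/N-\tau\to0$. The functions $\sqrt{\psi_d}$ are continuous on $[0,1]$ and converge uniformly as $d\to\infty$ by (5), so they are equicontinuous. Hence $\eta\sqrt{sR}=\sqrt{\psi_d(\tau)}+o(1)$, and (8) completes the proof. ∎

*Proof of Theorem 3.* Take $g=\lfloor\frac12\log\Lambda\rfloor$ and $n=\lceil N/g\rceil$. For large $\Lambda$ we have $\Lambda/(36g)\ge4^g$, so Lemma 3 applies. An epoch whose refiner has $k\in[g,2g]$ slots costs

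$$T+kn\le\frac kg\,(N+g+T)$$

rounds. Its error satisfies $\rho\ge36g/\Lambda$, whereas $\zeta=3\kappa^2\sqrt s/\Lambda$. Since $s$ is bounded, eventually $2\zeta\le\rho$. The epoch therefore multiplies $\delta^2$ by at most $4\rho^2\le(144g/\Lambda)^{k/g}$.

Reserve $n+2T$ rounds for steps 3 and 4, using the repetition adder. The remaining rounds suffice for epochs with a total of

$$k_{\rm tot}=\left\lfloor\frac{g(R-n-2T)}{N+g+T}\right\rfloor$$

slots. For large $N$ we have $(g+3T+1)/N\le1/g$. Since $\tau\ge1$, it follows that

$$\frac{k_{\rm tot}}g\ge\tau\Big(1-\frac{g+T}N\Big)-\frac{1+2T}N-\frac2g\ge\tau\Big(1-\frac3g\Big).$$

For large $\Lambda$ and $\tau\ge1+7/\log\Lambda$, the right side is at least one. So $k_{\rm tot}\ge g$, and $k_{\rm tot}$ is a sum of integers in $[g,2g]$. We take these integers as the slot counts of the epochs. Since $R/n\le2\tau g$, (8) gives

$$\Psi\le O(\tau g)\,(144g/\Lambda)^{\tau(1-3/g)}.$$

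Taking logarithms proves the claim. ∎

*Proof of Theorem 4.* Fix $0<\ell'<\ell(\Lambda)$ and $k\ge2$, and use Lemma 4 in every epoch. An epoch takes $(1+o(1))kN$ rounds and multiplies $\delta^2$ by $(1+o(1))e^{-\ell'(k-1)}$. Reserve $N+2T$ rounds for steps 3 and 4, using the repetition adder. There is room for $(1+o(1))\tau/k$ epochs, and (8) gives $\Psi\le O(\tau)\,\delta^2/G^2$. Thus

$$\liminf\frac{\log(1/\Psi)}\tau\ge\ell'\Big(1-\frac1k\Big).$$

Let $k\to\infty$ and $\ell'\to\ell(\Lambda)$. ∎

*Proof of Corollary 1.* Appendix B gives

$$D(s)\ge\frac{Nd}{1+\Lambda R}\max\big\{\psi_d(\tau),e^{-\tau\ell(\Lambda)}\big\}.$$

If $R\le N$, then $\psi_d(\tau)>0$, and the repetition adder attains exponent one. If $R>N$, the bound limits the exponent to $1+\tau$. To attain it, write $R-1$ as a sum of integers in $[N,2N]$. For each of them, apply Lemma 3 with $g=N$ to the normalized current errors. Then apply the repetition adder to the normalized errors for one round. For large $s$ this gives $D(s)\le d\,(36/s)^\tau/s$. ∎

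## Appendix E: Proof of Theorem 5

Write $t(m)=\sum_{k>m}\lambda_k$, and let $\Phi$ be the minimum of $\sum_j\sqrt{t(m_j)}$ over the allocations in the theorem.

*Lower bound.* Repeat the proof of (12) with prior precision $K^{-1}\otimes I_d$. Since $\Sigma_i\preceq\lambda_1I_d$, it gives

$$\operatorname{tr}(SC^{-1})\le d\lambda_1/\lambda_N+W,\qquad \mathbb EW\le\mathcal W.$$

Put $\Theta=I_N\otimes C^{-1/2}$, so that $\operatorname{tr}(SC^{-1})=\operatorname{tr}(\Theta\Sigma\Theta)$. The matrix $\Theta\Sigma\Theta$ is positive semidefinite, and it differs from $K\otimes C^{-1}$ by a matrix of rank at most $(R-1)d$. By Weyl's eigenvalue inequalities, its trace is at least the sum of all but the $(R-1)d$ largest eigenvalues of $K\otimes C^{-1}$.

These eigenvalues are $\lambda_k/\omega_j$, where $\omega_1,\dots,\omega_d$ are the eigenvalues of $C$. So for some admissible allocation,

$$\operatorname{tr}(SC^{-1})\ge\sum_j\frac{t(m_j)}{\omega_j}\ge\frac{\Phi^2}{\operatorname{tr}C}.$$

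Taking expectations as in Proposition 1 gives $D_K(\mathcal W)\ge\Phi^2/(\mathcal W+d\lambda_1/\lambda_N)$.

*Upper bound.* Take an optimal allocation, and let $\phi_k$ be orthonormal eigenvectors of $K$ for the eigenvalues $\lambda_k$. For each $j$ and each $k\le m_j$, use one dimension of the first $R-1$ rounds, on which user $i$ sends $\mathcal W^{1/4}\phi_{k,i}a_{ij}$. This costs energy $O(\sqrt{\mathcal W})$. Afterwards the posterior variances of coordinate $j$, summed over users, equal some $t_j>0$ with $t_j\to t(m_j)$.

Let $\mathcal W'=(1-o(1))\mathcal W$ be the remaining energy. In the last round, each user subtracts its posterior mean and sends coordinate $j$ of the residual with squared gain $\mathcal W'/(\sqrt{t_j}\sum_l\sqrt{t_l})$. This uses energy $\mathcal W'$. The server inverts the gains and adds back the means, with mean-squared error

$$\frac{(\sum_j\sqrt{t_j})^2}{\mathcal W'}=\frac{\Phi^2+o(1)}{\mathcal W}.\qquad∎$$
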